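\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pE}{\widetilde{\mathrm{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Frob}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Statistical and Computational Rates for Learning Shared Latent Dynamics in High-Dimensional Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
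\noindent We study two $p$-dimensional time series of length $T$, each a linear mixture of $p$ independent stationary Gaussian series, that share an unknown rotation and unknown latent spectra. The spectra have Sobolev smoothness $\alpha>1/2$, and $T$ is at least a constant multiple of $p$. We assume neither sparsity nor any separation between the spectra. The minimax squared error per coordinate for the spectral density matrices is shown to be of order $p/T+T^{-2\alpha/(2\alpha+1)}$. A polynomial-time estimator without tuning parameters attains the rate
\[
(p/T)^{4\alpha/(4\alpha+1)}+T^{-2\alpha/(2\alpha+1)},
\]
whose first exponent is that of nonparametric testing. For $r\le p$, running time $p^{O(r)}T^{O(1)}$ replaces $T$ by $T\sqrt r$ in the first term until the minimax rate is reached, at the cost of a factor $\log p$. We prove the corresponding lower bound for all estimators that are polynomials of degree $r$. We also show that an estimator of any form with a faster rate would solve a planted detection problem on which such polynomials have vanishing advantage. If that problem is computationally hard, the exponent $4\alpha/(4\alpha+1)$ is optimal in polynomial time for $T=p^\tau$, $1<\tau<4\alpha+2$. Under eigenvalue bounds, the same results hold for the change in the inverse spectral density, which describes the change in conditional dependence among the series.
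\end{abstract}

\noindent{\bf Keywords:} Conditional dependence, Low-degree polynomials, Minimax rate, Source separation, Sum of squares

\section{Introduction}

An economic crisis may alter the relationships among many indicators at once, and the stable periods before and after it are short. A comparison of the two periods therefore needs a parsimonious description of the dynamics. The Orthogonally-rotated Univariate Time series (OUT) model of \citet{RRG} writes a vector series as a linear transform of independent univariate series. \citet{GRRG} let two periods share the rotation and the latent autoregressions, and used the resulting spOUTAR model to study the Great Recession. Each additional lag costs this model $p$ parameters, whereas it costs a vector autoregression $p^2$.

Both papers derive posterior contraction rates under sparsity, but neither bounds the computation needed to reach them. The likelihood is not concave in the rotation, and the rotation is not even identified when two latent spectra agree. In this paper, we ask how much of the saving in parameters can be turned into accuracy by a feasible algorithm.

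Suppose that $q$ lags are fitted, with $q\max(p,q)\le T$. The sample autocovariances have squared error of order $pq/T$ per coordinate. We show that a global search over rotations reduces this to $(p+q)/T$, and that a semidefinite program reduces it to $(p\sqrt q+q)/T$. For Gaussian latent series of smoothness $\alpha>1/2$, balancing these errors against the truncation bias gives, apart from the univariate rate $T^{-2\alpha/(2\alpha+1)}$,
\[
\underbrace{(p/T)^{2\alpha/(2\alpha+1)}}_{\text{sample autocovariances}},\qquad
\underbrace{(p/T)^{4\alpha/(4\alpha+1)}}_{\text{polynomial time}},\qquad
\underbrace{p/T}_{\text{minimax}} .
\]
For $\alpha=1$ and $T=p^2$, these are $p^{-2/3}$, $p^{-4/5}$ and $p^{-1}$. The middle exponent is familiar from nonparametric testing \citep{IS}. We obtain the rates between the last two as the running time grows, together with lower bounds of the same form. The lower bounds are unconditional for polynomial estimators. For general algorithms, including posterior samplers, they are conditional on the hardness of detecting one serially correlated direction in white noise.

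The OUT model is the second-order source separation model, and the global search is the SOBI criterion of \citet{SOBI}. Its classical theory fixes $p$ and assumes distinct autocorrelations \citep{Miettinen}. Results for growing dimension, such as those of \citet{CGY}, depend on eigenvalue gaps. \citet{HK} gave a joint diagonalization algorithm that needs no gap, but their guarantee is a polynomial multiple of the Frobenius norm of the input noise, so it does not improve on the sample autocovariances. The closest statistical work is that of \citet{AY}, who found a gap between statistical and low-degree sample complexity for independent component analysis, with independent observations and excess kurtoses bounded away from zero.

We borrow several ideas from tensor estimation. The certificate $\sum_kW_k\otimes W_k$ is due to \citet{HSS}, and pseudo-distributions with a constrained second moment were used for decomposition by \citet{MSS}. For a single spike in independent noise, trade-offs between time and signal strength were obtained by \citet{BGL}, \citet{WEM} and \citet{KWB}. Here the signal has $p$ components, clustered arbitrarily at any number of scales, and the noise is dependent and quadratic in the data. The main new step is Lemma~\ref{lem:basic}, which bounds the error of the relaxation by the noise alone, whatever the configuration of the latent spectra. To our knowledge, the rates above have not been established before.

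Section~\ref{sec:model} sets out the model and the estimators. Section~\ref{sec:rates} gives their convergence rates, Section~\ref{sec:limits} treats the computational limits, and Section~\ref{sec:disc} closes with a discussion. All proofs are in the Appendix.

\section{Methodology}\label{sec:model}

Let $[n]=\{1,\dots,n\}$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\Frob{\cdot}$ and $\op{\cdot}$. For tuples of matrices $X=(X_k)$ and $X'=(X_k')$, put
\[
\ip{X}{X'}=\sum_k\tr(X_k\tp X_k'),\quad \|X\|^2=\ip XX,\quad X(u)=(u\tp X_ku)_k,\quad X_{ij}=(X_{k,ij})_k .
\]
Let $S_0=I_T$. For $k\ge1$, let $S_k$ be the $T\times T$ matrix with entries $1/2$ where $|s-t|=k$ and zeros elsewhere.

We observe two matrices $Y_1,Y_2\in\R^{p\times T}$, one for each period, of the form
\begin{equation}\label{eq:model}
Y_i=C_iUZ_i,\qquad i=1,2 .
\end{equation}
Here $C_i$ is the lower-triangular Cholesky factor of a positive definite matrix $\Sigma_i$, and $U$ is orthogonal. The $2p$ rows of $Z_1$ and $Z_2$ are independent centered stationary Gaussian series of unit variance. In both periods the $j$th row has autocorrelations $\gamma_{j,k}$ and normalized spectral density $f_j(\omega)=1+2\sum_{k\ge1}\gamma_{j,k}\cos k\omega$. The spOUTAR model further takes the latent series to be autoregressive and gives $C_1$ and $C_2$ the same diagonal. Our upper bounds need neither restriction. Our lower bounds respect the second and use moving average latent series.

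With $A_k=U\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{p,k})U\tp$, the autocovariances and the normalized spectral density matrix of period $i$ are
\[
\Gamma_{i,k}=C_iA_kC_i\tp,\qquad F_i(\omega)=\Gamma_{i,0}+2\sum_{k\ge1}\Gamma_{i,k}\cos k\omega .
\]
These are identified even when $U$ is not. We use the loss
\[
\ell=\frac1p\sum_{i=1}^2\sum_{k\ge0}\Frob{C_i^{-1}(\widehat\Gamma_{i,k}-\Gamma_{i,k})C_i^{-\mathrm T}}^2 .
\]
By Parseval's identity, it is within a factor two of the squared error per coordinate of the standardized spectral density matrices, averaged over frequency.

\subsection{A relaxation of joint diagonalization}

For $r\in[p]$, an \emph{isotropic pseudo-expectation of level $r$} is a linear functional $\pE$ on the polynomials in $u\in\R^p$ of degree at most $4r$ such that
\[
\pE1=1,\qquad \pE g^2\ge0,\qquad \pE[(|u|^2-1)h]=0,\qquad \pE[uu\tp]=I_p/p
\]
whenever $\deg g\le2r$ and $\deg h\le4r-2$. The average over an orthonormal basis is an example at every level. Given symmetric matrices $\widehat A=(\widehat A_1,\dots,\widehat A_q)$, we
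\begin{equation}\label{eq:sdp}
\text{maximize } p\,\pE|\widehat A(u)|^2\quad\text{and return}\quad
B_k=p\,\pE\big[(u\tp\widehat A_ku)\,uu\tp\big],\quad k\in[q].
\end{equation}
This is a semidefinite program of size $p^{O(r)}$ \citep{Lasserre}. Its feasible set is bounded, and the uniform distribution on the sphere is a relative interior point. We only require a feasible point whose value is within $1/T$ of the maximum.

We also consider the \emph{exact version} of \eqref{eq:sdp}, in which $\pE$ ranges over averages over orthonormal bases. It returns a tuple of commuting symmetric matrices nearest to $\widehat A$, that is, a global SOBI solution.

\subsection{The estimator}

Let $\bar q=\lfloor\min(T/p,\sqrt T)\rfloor$, and let $\mathcal Q$ consist of $\bar q$ and the powers of two below it.
\begin{enumerate}
\item \emph{Whitening.} Let $\widehat C_i$ be the Cholesky factor of $Y_iY_i\tp/T$, and set
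\[
\widehat A^{(i)}_k=\widehat C_i^{-1}Y_iS_kY_i\tp\widehat C_i^{-\mathrm T}/T,\qquad k\in[\bar q].
\]
\item \emph{Fitting.} For each $q\in\mathcal Q$, apply \eqref{eq:sdp} to $(\widehat A^{(1)}_k)_{k\le q}$. Pad the output with zeros and call it $B^{[q]}$.
\item \emph{Order selection.} Let $\widehat B$ be the $B^{[q]}$ that minimizes $\|B^{[q]}-\widehat A^{(2)}\|$. Because the dynamics are shared, the second period serves as a validation sample.
\item \emph{Output.} Set $\widehat\Gamma_{i,k}=\widehat C_i\widehat B_k\widehat C_i\tp$, where $\widehat B_0=I_p$ and $\widehat B_k=0$ for $k>\bar q$.
\end{enumerate}
We call the result the \emph{level-$r$ estimator}, or the \emph{exact estimator} if the exact version is used. The level-$r$ estimator takes $p^{O(r)}T^{O(1)}$ arithmetic operations. In particular, level one runs in polynomial time.

\section{Convergence rates}\label{sec:rates}

We consider the following conditions on model \eqref{eq:model}.
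\begin{description}
\item[(A1)] Short memory: $1+2\sum_{k\ge1}|\gamma_{j,k}|\le K$ for all $j\in[p]$.
\item[(A2)] Sample size: $T\ge C_0p$, where $C_0$ is a sufficiently large constant depending only on $K$.
\item[(A3)] Smoothness: $\sum_{k\ge1}k^{2\alpha}\gamma_{j,k}^2\le L^2$ for all $j\in[p]$, where $\alpha>1/2$ and $L>0$.
\end{description}
Condition (A3) implies (A1) with $K=1+2L(\sum_kk^{-2\alpha})^{1/2}$. Let $\mathcal P$ be the class of all models \eqref{eq:model} that satisfy (A3). It places no restriction on $\Sigma_1$, $\Sigma_2$ or $U$, and the latent spectra may coincide or vanish. The constants in $\lesssim$ and $\asymp$ depend only on $K$, or on $(\alpha,L)$ when (A3) is assumed.

\begin{theorem}\label{thm:oracle}
Under Conditions {\rm(A1)} and {\rm(A2)},
\[
\E\,\ell\lesssim\min_{q\in[\bar q]}\Big\{\frac{c(q)\,p+q}{T}+\frac1p\sum_{j=1}^p\sum_{k>q}\gamma_{j,k}^2\Big\}+\frac{\log T}{pT},
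\]
where $c(q)=1$ for the exact estimator, $c(q)=\sqrt q$ at level one, and $c(q)=(1+\sqrt{q/r})\log(2p)$ at level $r$ with $2\le r\le p$.
\end{theorem}

To express the rates over $\mathcal P$, define
\[
\psi_*=\frac pT+T^{-2\alpha/(2\alpha+1)},\qquad
\psi_r=\Big(\frac{p}{T\sqrt r}\Big)^{4\alpha/(4\alpha+1)} .
\]

\begin{theorem}\label{thm:rates}
Under Condition {\rm(A2)}, the following statements hold.
\begin{enumerate}
\item[\rm(i)] The minimax risk satisfies $\inf_{\widehat\Gamma}\sup_{\mathcal P}\E\,\ell\asymp\psi_*$, and the exact estimator attains this rate.
\item[\rm(ii)] The level-one estimator satisfies $\sup_{\mathcal P}\E\,\ell\lesssim\psi_1+\psi_*$.
\item[\rm(iii)] For $2\le r\le p$, the level-$r$ estimator satisfies $\sup_{\mathcal P}\E\,\ell\lesssim(\psi_r+\psi_*)\log(2p)$.
\end{enumerate}
\end{theorem}

None of the estimators uses $\alpha$ or $L$. Level one is minimax when $T\gtrsim p^{4\alpha+2}$, whereas $\psi_1/\psi_*\to\infty$ when $p\ll T\ll p^{4\alpha+2}$. In the latter range, part (iii) reaches the minimax rate up to the logarithm once $r$ is of order $\min\{(T/p)^{1/(2\alpha)},\,p^2T^{-1/(2\alpha+1)}\}$.

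\section{Computational limits}\label{sec:limits}

Polynomials of bounded degree are a standard model of restricted computation \citep{Hopkins,KWB}. For them, the term $\psi_r$ cannot be avoided.

\begin{theorem}\label{thm:poly}
Assume {\rm(A2)} and let $D\ge1$ be an integer. Every estimator whose entries are polynomials of degree at most $D$ in $(Y_1,Y_2)$ satisfies $\sup_{\mathcal P}\E\,\ell\gtrsim\psi_D+\psi_*$.
\end{theorem}

Most estimators, including ours, are not polynomials. To cover them, we use the following \emph{hidden series problem}. For a small $\eta>0$, put
\begin{equation}\label{eq:param}
n=\lceil p/2\rceil,\qquad N=5T,\qquad q=\lfloor\psi_D^{-1/(2\alpha)}\rfloor,\qquad \lambda^2=\eta\psi_D .
\end{equation}
We observe $X\in\R^{n\times N}$. Under $\QQ$, its entries are independent standard normal. Under $\PP$, a unit vector $v$ is drawn uniformly, and $\gamma_k=\pm\lambda/\sqrt q$, $k\in[q]$, are drawn with independent fair signs. Then $v\tp X$ is a centered stationary Gaussian series with unit variance, autocorrelations $\gamma_k$, and no correlation beyond lag $q$. On $v^\perp$, $X$ is independent standard white noise. The advantage of degree $D$ is
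\[
\Adv_D=\sup\{\E_\PP g:\ \deg g\le D,\ \E_\QQ g=0,\ \E_\QQ g^2\le1\}.
\]

\begin{theorem}\label{thm:reduction}
Let $p\to\infty$, with $T$ and $D$ depending on $p$ so that {\rm(A2)} holds and $\psi_*=o(\psi_D)$.
\begin{enumerate}
\item[\rm(i)] If $\eta\to0$, then $\Adv_D\to0$.
\item[\rm(ii)] Suppose that a possibly randomized estimator satisfies $\sup_{\mathcal P}\Pr(\ell>t)\to0$ for some $t=o(\psi_D)$. Let $\eta\to0$ so slowly that $t+\psi_*=o(\eta\psi_D)$. Then there is a test of $\QQ$ against $\PP$ whose two error probabilities tend to zero. It calls the estimator once, and otherwise uses a number of operations and random draws that is polynomial in $T$.
\end{enumerate}
\end{theorem}

Consider the hypothesis that, for this problem, no polynomial-time test has vanishing errors when $\Adv_D\to0$ with $D$ a fixed positive power of $p$. Let $T=\lceil p^\tau\rceil$ with $1<\tau<4\alpha+2$. Taking $D$ to be a small power of $p$ in Theorem~\ref{thm:reduction} shows that, under this hypothesis, no polynomial-time estimator has maximal risk $O(p^{-c}\psi_1)$ for any $c>0$. A posterior draw is a randomized estimator. Hence, under the same hypothesis, a posterior that contracts uniformly over $\mathcal P$ at the minimax rate, even up to logarithms, cannot be sampled in polynomial time with vanishing total variation error. The hypothesis is the usual low-degree prediction and is not proved here. Such predictions have failed for some other problems \citep{JV}.

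\medskip
\noindent\textbf{Changes in conditional dependence.} Two component series are conditionally independent given the others exactly when the corresponding entry of $F_i(\omega)^{-1}$ vanishes at all frequencies \citep{Dahlhaus}. The change in this structure is described by $\Delta(\omega)=F_2(\omega)^{-1}-F_1(\omega)^{-1}$, the spectral differential network; see \citet{HKS}. Let
\[
\ell_\Delta=\frac1{2\pi p}\int_{-\pi}^{\pi}\Frob{\widehat\Delta(\omega)-\Delta(\omega)}^2\,d\omega .
\]
Fix $0<b\le1/6$. Let $\mathcal P_b\subset\mathcal P$ consist of the models for which all $f_j\ge b$ and the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[b,1/b]$. To estimate $\Delta$, we raise the eigenvalues of each $\widehat F_i(\omega)$ to at least $b^2$, invert, and subtract.

\begin{corollary}\label{cor:change}
For $p\ge4$, Theorems~\ref{thm:rates}--\ref{thm:reduction} hold with $(\ell_\Delta,\mathcal P_b)$ in place of $(\ell,\mathcal P)$ and with constants that may also depend on $b$. In Theorems~\ref{thm:poly} and~\ref{thm:reduction}, an estimator of $\Delta$ is understood to output cosine coefficients, and the test calls it at most $21$ times.
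\end{corollary}

\section{Discussion}\label{sec:disc}

The latent structure of model \eqref{eq:model} gives a polynomial gain over sample autocovariances that can be realized in polynomial time, without identifiability, sparsity or a good starting value. Subject to the hypothesis of Section~\ref{sec:limits}, the remaining gain cannot. The obstruction comes from latent series that differ only through many small autocorrelations.

The results have three limitations. First, the obstruction concerns the dynamics and the conditional dependence between entire series. The contemporaneous matrices $\Sigma_i$ are estimated at the rate $p/T$ by sample covariances. Second, the lower bounds use dense rotations and a growing number of lags, so they say nothing about sparse rotations or autoregressions of fixed order. Third, the matrices returned by the relaxation need not commute, so it estimates the spectral density matrices without producing a rotation. It would be interesting to find the corresponding rates for sparse rotations with $T<p$.

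\begin{thebibliography}{99}\small

\bibitem[Auddy and Yuan(2023)]{AY} Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

\bibitem[Bandeira et al.(2020)]{BKW} Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}.

\bibitem[Belouchrani et al.(1997)]{SOBI} Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.} 45, 434--444.

\bibitem[Bhattiprolu et al.(2017)]{BGL} Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. In \emph{APPROX/RANDOM}.

\bibitem[Chang et al.(2018)]{CGY} Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. \emph{Ann. Statist.} 46, 2094--2124.

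\bibitem[Dahlhaus(2000)]{Dahlhaus} Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika} 51, 157--172.

\bibitem[Ghosh et al.(2025)]{GRRG} Ghosh, S., Roy, A., Roy, A. and Ghosal, S. (2025). Detecting impact of the Great Recession on macroeconomic indicators. arXiv:2512.04444.

\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{HT} Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 341--450.

\bibitem[He and Kressner(2024)]{HK} He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. \emph{SIAM J. Matrix Anal. Appl.} 45. arXiv:2212.07248.

\bibitem[Hellstern et al.(2026)]{HKS} Hellstern, M., Kim, B. and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

\bibitem[Hopkins(2018)]{Hopkins} Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

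\bibitem[Hopkins et al.(2015)]{HSS} Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. In \emph{COLT}.

\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jia and Vijayaraghavan(2026)]{JV} Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

\bibitem[Kunisky et al.(2019)]{KWB} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Lasserre(2001)]{Lasserre} Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 796--817.

\bibitem[Ma et al.(2016)]{MSS} Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}.

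\bibitem[Miettinen et al.(2016)]{Miettinen} Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F. J. (2016). Separation of uncorrelated stationary time series using autocovariance matrices. \emph{J. Time Ser. Anal.} 37, 337--354.

\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

\bibitem[Roy et al.(2024)]{RRG} Roy, A., Roy, A. and Ghosal, S. (2024). Bayesian learning of relational graphs in semiparametric high-dimensional time series. arXiv:2403.04915.

\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

\bibitem[Tropp(2015)]{Tropp} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

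\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wein et al.(2019)]{WEM} Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. In \emph{FOCS}.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Gaussian inequalities}

We use the following known results, in which $\xi$ is a centered Gaussian vector.
\begin{description}
\item[(G1)] \citep{RV} If $\operatorname{Cov}(\xi)\preceq KI$, then $\operatorname{Var}(\xi\tp M\xi)\le2K^2\Frob M^2$. Moreover, for an absolute constant $C$ and all $x>0$,
\[
\Pr\{|\xi\tp M\xi-\E\,\xi\tp M\xi|>CK(\Frob M\sqrt x+\op Mx)\}\le2e^{-x}.
\]
\item[(G2)] \citep[Theorem 2.2]{Pisier} If $\Phi$ is a vector-valued polynomial, $\varphi\ge0$ is convex, and $\xi'$ is an independent copy of $\xi$, then
\[
\E\,\varphi(\Phi(\xi)-\E\,\Phi(\xi))\le\E\,\varphi\big(\tfrac\pi2\,\mathrm d\Phi(\xi)[\xi']\big).
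\]
\item[(G3)] If $\operatorname{Cov}(\xi)\preceq\kappa^2I$ and $g$ is standard Gaussian, then $\E\,\varphi(\xi)\le\E\,\varphi(\kappa g)$ for convex $\varphi\ge0$. This follows by adding independent noise to $\xi$ and applying Jensen's inequality.
\item[(G4)] \citep[Theorem 4.1.1]{Tropp} A $d\times d$ matrix $X$ with centered jointly Gaussian entries satisfies
\[
(\E\op X)^2\le2\log(2d)\max\{\op{\E XX\tp},\op{\E X\tp X}\}.
\]
\item[(G5)] \citep[Theorem 3.3]{HT} Let $a_k$ be Hermitian matrices with $\sum_ka_k^2\preceq I$. Let $\Xi_k$ be independent $p\times p$ matrices with independent centered circular complex Gaussian entries of variance $1/p$. Then $X=\sum_ka_k\otimes\Xi_k$ satisfies $\E\exp(sX^*X)\preceq\exp(4s+4s^2/p)I$ for $0\le s\le p/2$.
\end{description}
If the $a_k$ in (G5) are $p\times p$, taking $s=p/2$ and then the trace gives $\E\op X^2\le6+4(\log p)/p\le8$.

\subsection{A deterministic bound without spectral separation}

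Program \eqref{eq:sdp} is equivariant under orthogonal changes of basis, so we work in a basis in which the $A_k$ are diagonal. Write $\gamma_j=(\gamma_{j,k})_{k\in[q]}$. For a symmetric tuple $W$ and $l\in[p]$, define the matrix $M^{(l)}$ and the number $\delta_1$ by
\[
M^{(l)}_{ij}=\frac{\gamma_l-\gamma_i}{|\gamma_l-\gamma_i|}\cdot W_{ij},\qquad \delta_1=\max_l\op{M^{(l)}},
\]
with the convention $0/0=0$. Only the directions of the differences enter $\delta_1$. This is why no separation will be needed.

\begin{lemma}\label{lem:basic}
Let $\widehat A=A+W+H$, with $W$ and $H$ symmetric tuples. Let $\pE$ and $B$ be obtained from \eqref{eq:sdp}, at any level or in the exact version. Then $\|B\|\le\|\widehat A\|$ and
\[
\|B-A\|^2\le8p\,\pE|W(u)|^2+16p\,\delta_1^2+8\|H\|^2+2/T .
\]
\end{lemma}

\begin{proof}
Since $\pE$ is nonnegative on squares, it obeys the Cauchy--Schwarz inequality for vectors of quadratic polynomials. Put $a=\widehat A(u)$, $m=A(u)=\sum_lu_l^2\gamma_l$, and
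\[
w=\frac12\sum_{i,l}u_i^2u_l^2|\gamma_i-\gamma_l|^2=|u|^2\sum_iu_i^2|\gamma_i|^2-|m|^2 .
\]
The definition of $B$ gives $\ip XB=p\,\pE[a\cdot X(u)]$ for every tuple $X$. By isotropy,
\begin{equation}\label{eq:R}
\mathcal R:=p\,\pE|a-m|^2+p\,\pE w=\ip{\widehat A}B-2\ip AB+\|A\|^2 .
\end{equation}

For a symmetric matrix $X$, the polynomial $|u|^2|Xu|^2-(u\tp Xu)^2$ is a sum of squares by Lagrange's identity. Hence $p\,\pE(u\tp Xu)^2\le\Frob X^2$, and
\[
\Frob{B_k}^2=p\,\pE[a_k\,u\tp B_ku]\le(p\,\pE a_k^2)^{1/2}\Frob{B_k}.
\]
It follows that $\|B\|^2\le p\,\pE|a|^2=\ip{\widehat A}B$. This proves $\|B\|\le\|\widehat A\|$ and, by \eqref{eq:R}, $\|B-A\|^2\le\mathcal R$.

The average over the coordinate vectors $e_j$ is feasible, so
\[
\ip{\widehat A}B+\frac1T\ge\sum_j|\widehat A(e_j)|^2\ge\sum_j\big(2\widehat A(e_j)\cdot\gamma_j-|\gamma_j|^2\big)=2\ip{\widehat A}A-\|A\|^2 .
\]
Combining this with \eqref{eq:R} yields
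\begin{equation}\label{eq:basic}
\mathcal R\le2\ip{W+H}{B-A}+1/T .
\end{equation}

By isotropy, $\ip WA=p\,\pE\sum_{i,j}u_iu_j\,\gamma_i\cdot W_{ij}$. Using the constraint $\sum_lu_l^2=1$, we obtain
\[
\frac1p\ip W{B-A}=\pE[(a-m)\cdot W(u)]+\pE\sum_{l,i,j}u_l^2u_iu_j\,(\gamma_l-\gamma_i)\cdot W_{ij}.
\]
The last sum equals $\sum_ly_l\tp M^{(l)}z_l$, where $y_l=(u_lu_i|\gamma_l-\gamma_i|)_i$ and $z_l=u_lu$. Here $\sum_l|y_l|^2=2w$. Also $\pE\sum_l|M^{(l)}z_l|^2\le\delta_1^2$, because each $\delta_1^2|z_l|^2-|M^{(l)}z_l|^2$ is a sum of squares and $\pE\sum_l|z_l|^2=1$. Therefore
\begin{align*}
\ip W{B-A}&\le p\big(\pE|a-m|^2\,\pE|W(u)|^2\big)^{1/2}+p\,\delta_1(2\,\pE w)^{1/2}\\
&\le\mathcal R^{1/2}\big(p\,\pE|W(u)|^2+2p\,\delta_1^2\big)^{1/2}.
\end{align*}
Insert this and $\ip H{B-A}\le\mathcal R^{1/2}\|H\|$ in \eqref{eq:basic}. The inequality $2x\mathcal R^{1/2}\le\mathcal R/2+2x^2$ completes the proof.
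\end{proof}

\subsection{Bounds for the sample autocovariances}

In this subsection, $Z$ is one of the $Z_i$, Conditions (A1) and (A2) hold, and $q\le\bar q$. Thus $q(p+q)\le2T$, and $Z$, viewed as a vector, has covariance at most $KI$. Put
\[
V_k=ZS_kZ\tp/T,\qquad W_k=V_k-\E V_k,\qquad W=(W_1,\dots,W_q),
\]
and note that $\E V_k=(1-k/T)\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{p,k})$. Let $\delta_0$ be the supremum of $\op{\sum_{k=0}^{2q}\theta_kW_k}$ over unit vectors $\theta\in\R^{2q+1}$.

\begin{lemma}\label{lem:net}
We have $(\E\,\delta_0^4)^{1/2}+\E\,\delta_1^2\lesssim(p+q)/T$ and $(\E\Frob{W_0}^4)^{1/2}\lesssim p^2/T$. Moreover, $\Pr(\op{W_0}>1/2)\le2e^{-cT}$ for some $c=c(K)>0$.
\end{lemma}

\begin{proof}
Fix unit vectors $y,z\in\R^p$ and vectors $\theta_1,\dots,\theta_p\in\R^{2q+1}$ of norm at most one. The variable $\sum_{i,j,k}y_iz_j\theta_{i,k}W_{k,ij}$ is a centered quadratic form in $Z$. Its matrix has blocks $y_iz_jS(\theta_i)/T$, where $S(\theta)=\sum_k\theta_kS_k$. Since $\Frob{S(\theta_i)}^2\le T$, this matrix has Frobenius norm at most $T^{-1/2}$. It is the product of the block column $(y_iS(\theta_i)/T)_i$ and the block row $(z_jI_T)_j$, so its operator norm is at most $\sqrt{2q+1}/T$.

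Replacing each unit sphere by a $1/6$-net shows that $\delta_0$ and $\delta_1$ are each at most twice the largest modulus of $e^{O(p+q)}$ such variables. By (G1), with probability at least $1-2e^{-x}$,
\[
\max(\delta_0,\delta_1)\lesssim\sqrt{(p+q+x)/T}+\sqrt q\,(p+q+x)/T .
\]
Integration and $q(p+q)\le2T$ give the first claim. For $y\tp W_0z$, the two matrix norms are $T^{-1/2}$ and $1/T$. The second claim follows from (G1) applied entrywise and Minkowski's inequality. The third follows from (G1), a net of size $e^{O(p)}$, and (A2).
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\pE$ be feasible for \eqref{eq:sdp}, possibly depending on the data. With $c(q)$ as in Theorem~\ref{thm:oracle},
\[
\E\big[\pE|W(u)|^2\big]\lesssim\{c(q)\,p+q\}/T .
\]
\end{lemma}

\begin{proof}
In the exact version, $\pE|W(u)|^2\le\delta_0^2$ and Lemma~\ref{lem:net} applies. Now fix a level $r\le p$. Put $\nu=1$ if $r=1$, and $\nu=\log(2p)$ otherwise.

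\emph{Step 1: reduction to a matrix norm.} For a $p\times p$ matrix $X$, let $\overline X$ be the average of the $r$ operators on $(\R^p)^{\otimes r}$ that apply $X$ to one factor. Put $\Phi=\sum_{k\le q}\overline W_k\otimes\overline W_k$. Modulo $|u|^2=1$, the quadratic form of $\Phi$ at $u^{\otimes2r}$ is $|W(u)|^2$. Hence
\[
\pE|W(u)|^2\le\op{\Phi-\E\Phi}+\pE P(u),
\]
where $P(u)=\E|W(u)|^2$ is a nonrandom polynomial. The rows of $Z$ are independent and symmetric in law, so $\E W_{k,ij}W_{k,i'j'}=0$ unless $\{i,j\}=\{i',j'\}$. Thus $P(u)=\sum_{i,j}c_{ij}u_i^2u_j^2$, with $0\le c_{ij}\le2\,\E|W_{ij}|^2\lesssim q/T$ by (G1). Consequently $\pE P(u)\lesssim q/T$.

\emph{Step 2: comparison with independent Gaussian matrices.} Let $Z'$ be an independent copy of $Z$. The derivative of $W$ in the direction $Z'$ is $W'_k=(ZS_kZ'^{\mathrm T}+Z'S_kZ\tp)/T$. Given $Z$, it is a centered Gaussian tuple, and for each symmetric tuple $X$,
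\[
\operatorname{Var}(\ip X{W'}\mid Z)\le\frac{4K}{T^2}\Big\|\sum_{k\le q}X_kZS_k\Big\|_{\mathrm F}^2 .
\]
Extend the series $Z$ by zeros outside $[T]$, and put $X_\omega=\sum_kX_k\cos k\omega$. The columns of $\sum_kX_kZS_k$ are $T$ of the values obtained by filtering $Z$ with transfer function $X_\omega$. Parseval's identity gives
\[
\Big\|\sum_{k\le q}X_kZS_k\Big\|_{\mathrm F}^2\le\frac T{2\pi}\int_{-\pi}^\pi\tr\Big[X_\omega^2\Big(V_0+2\sum_{k\ge1}V_k\cos k\omega\Big)\Big]d\omega .
\]
The positive semidefinite matrix $X_\omega^2$ is a cosine polynomial of degree at most $2q$, so the terms with $k>2q$ integrate to zero. Once they are dropped, the matrix in parentheses has operator norm at most $K+2\sqrt{2q+1}\,\delta_0$. It follows that
\[
\operatorname{Cov}(W'\mid Z)\preceq\kappa^2I,\qquad\kappa^2=2K\big(K+2\sqrt{2q+1}\,\delta_0\big)/T,
\]
and $\E\,\kappa^2\lesssim1/T$ by Lemma~\ref{lem:net}.

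Let $G_1,\dots,G_q$ be independent standard Gaussian elements of the space of real symmetric matrices with the Frobenius inner product, independent of $Z$. Put $\mathcal W=\sum_k\overline W_k^2$ and $\mathcal S=\sum_k\overline G_k^2$. Apply (G2), and then (G3) conditionally on $Z$. Doing so for $\Phi$, and for the block column $(\overline W_k)_k$ with the squared norm, gives
\begin{equation}\label{eq:compare}
\E\op{\Phi-\E\Phi}\le\pi\,\E\Big[\kappa\,\Big\|\sum_k\overline W_k\otimes\overline G_k\Big\|_{\mathrm{op}}\Big],\qquad
\E\op{\mathcal W}\lesssim\frac{\E\op{\mathcal S}}T .
\end{equation}

\emph{Step 3: the Gaussian matrices.} We claim that
\begin{equation}\label{eq:gauss}
\E_G\Big\|\sum_k\overline W_k\otimes\overline G_k\Big\|_{\mathrm{op}}\lesssim(p\nu\op{\mathcal W})^{1/2},\qquad
\E\op{\mathcal S}\lesssim\frac{pq}r+p\nu .
\end{equation}
For $r=1$, represent $G_k$ as $\sqrt{p/2}\operatorname{Re}(\Xi_k+\Xi_k\tp)$. The first bound follows from (G5), Jensen's inequality and the symmetry of $W_k$. The second follows from the standard estimate $\E\op{G_k}^2\lesssim p$.

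Let $r\ge2$. Adding an independent imaginary part to $G_1$ gives a standard Gaussian Hermitian matrix $G^+$. It satisfies $\E(G^+)^2=pI$, and $\E[G^+\otimes G^+]$ is the operator that swaps the two factors. Therefore
\[
\E\,\overline G_1^2\preceq\E\big(\overline{G^+}\big)^2\preceq\frac{rp+r(r-1)}{r^2}\,I\preceq\frac{2p}r\,I .
\]
The first bound in \eqref{eq:gauss} now follows from (G4) in dimension $p^{2r}$. For the second, (G2) gives $\E\op{\mathcal S}\le2pq/r+\pi\,\E\op{\sum_k\overline G_k\overline{G'_k}}$, with $G'$ an independent copy of $G$. Given $G$, the two variance matrices in (G4) are
\[
\sum_k\overline G_k\,\E\big[(\overline{G'_1})^2\big]\,\overline G_k\qquad\text{and}\qquad\E_{G'}\big[\overline{G'_1}\,\mathcal S\,\overline{G'_1}\big].
\]
Both have norm at most $(2p/r)\op{\mathcal S}$. Hence $\E\op{\mathcal S}\lesssim pq/r+(p\nu\,\E\op{\mathcal S})^{1/2}$, which proves \eqref{eq:gauss}.

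By \eqref{eq:compare}, \eqref{eq:gauss} and the Cauchy--Schwarz inequality,
\[
\E\op{\Phi-\E\Phi}\lesssim\frac1T\{p\nu(pq/r+p\nu)\}^{1/2}\le\frac pT\big(\sqrt{q\nu/r}+\nu\big)\lesssim\frac{c(q)\,p}T .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\mathcal G$ be the event that $\op{W_0}\le1/2$ in both periods. We first control the effect of whitening, suppressing the index of the period.

The matrix $J=C^{-1}\widehat C$ is the Cholesky factor of $I+UW_0U\tp$. On $\mathcal G$, let $J_s$ be that of $I+sUW_0U\tp$ for $0\le s\le1$, so that $\op{J_s^{\pm1}}\le\sqrt2$. The matrix $X=J_s^{-1}\dot J_s$ is lower triangular, and $X+X\tp=J_s^{-1}UW_0U\tp J_s^{-\mathrm T}$. Thus $\Frob X\le\Frob{X+X\tp}/\sqrt2\le\sqrt2\Frob{W_0}$. Integrating over $s$ gives $\Frob{J^{\pm1}-I}\le3\Frob{W_0}$. For $M=J^{\pm1}$ and symmetric $X_k$, the identity $MX_kM\tp-X_k=(M-I)X_kM\tp+X_k(M-I)\tp$ now yields
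\begin{equation}\label{eq:white}
\sum_k\Frob{MX_kM\tp-X_k}^2\lesssim\Frob{W_0}^2\,\Big\|\sum_kX_k^2\Big\|_{\mathrm{op}}\qquad\text{on }\mathcal G .
\end{equation}

For $k\in[\bar q]$, define $H_k$ by
\[
\widehat A_k=J^{-1}UV_kU\tp J^{-\mathrm T}=A_k+UW_kU\tp+H_k .
\]
We have $\op{\sum_{k\ge0}A_k^2}\le K$ and $\op{\sum_{k\in[\bar q]}V_k^2}\le2K+2\bar q\delta_0^2$, where $\delta_0$ is taken at $q=\bar q$. Inequality \eqref{eq:white} and Lemma~\ref{lem:net} give
\begin{equation}\label{eq:H}
\E[\|H\|^2;\mathcal G]\lesssim p\bar q^2/T^2+\E\big[\Frob{W_0}^2(1+\bar q\delta_0^2)\big]\lesssim p^2/T .
\end{equation}

Let $A=(A_k)_{k\in[\bar q]}$, and let $\beta_q$ denote the expression in braces in the theorem. Fix $q\in\mathcal Q$. Lemmas \ref{lem:basic}--\ref{lem:cert} and \eqref{eq:H} show that $\E[\|B^{[q]}-A\|^2;\mathcal G]\lesssim p\beta_q$. The selection rule implies $\|\widehat B-B^{[q]}\|^2\le2\ip{\widehat A^{(2)}-B^{[q]}}{\widehat B-B^{[q]}}$, so
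\[
\|\widehat B-B^{[q]}\|\le2\big(\|B^{[q]}-A\|+\|H^{(2)}\|+\zeta\big).
\]
Here $\zeta$ is the largest absolute inner product of $(UW^{(2)}_kU\tp)_k$ with a unit tuple in one of the directions $B^{[q']}-B^{[q]}$, $q'\in\mathcal Q$. These directions depend only on the first period. Hence (G1) gives $\E\,\zeta^2\lesssim|\mathcal Q|/T\lesssim(\log T)/T$.

Write $J\widehat B_kJ\tp-A_k=J(\widehat B_k-A_k)J\tp+(JA_kJ\tp-A_k)$ for all $k\ge0$, and apply \eqref{eq:white} to the second term. This gives $\E[\ell;\mathcal G]\lesssim\beta_q+(\log T)/(pT)$.

For the complement of $\mathcal G$, note that $\op{S_k}\le1$ implies $\op{\widehat A^{(1)}_k}\le1$. So $\|\widehat B\|^2\le p\bar q\le T$ by Lemma~\ref{lem:basic}, and $\ell\lesssim T\sum_i(1+\op{W_0^{(i)}})^2$. By Lemma~\ref{lem:net} and the Cauchy--Schwarz inequality, $\E[\ell;\mathcal G^c]\lesssim Te^{-cT/2}\lesssim1/T$. Finally, rounding any $q\in[\bar q]$ up to an element of $\mathcal Q$ at most doubles $\beta_q$.
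\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Under (A3), the bias in Theorem~\ref{thm:oracle} is at most $L^2q^{-2\alpha}$, and $(\log T)/T\lesssim\psi_*$. Take $q=\lfloor q_*\rfloor$ for the exact estimator and $q=\lfloor\min(q_*,\psi_r^{-1/(2\alpha)})\rfloor$ at level $r$, where
\[
q_*=\min\{(T/p)^{1/(2\alpha)},\,T^{1/(2\alpha+1)}\}.
\]
Both choices lie in $[\bar q]$ because $\alpha>1/2$. We have $q_*^{-2\alpha}+(p+q_*)/T\lesssim\psi_*$. At level $r$ we also have $p\sqrt{q/r}/T\le\psi_r$ and $q^{-2\alpha}\lesssim\psi_r+\psi_*$. This proves the three upper bounds.

For the lower bound we take $\Sigma_1=\Sigma_2=\Sigma$ and $U=I$, and use the lemmas of Assouad and Fano \citep[Chapter 2]{Tsybakov}. For centered Gaussian laws whose covariance eigenvalues lie in $[1/2,3/2]$, the Kullback--Leibler divergence is at most an absolute multiple of the squared Frobenius distance between the covariances. Below, $c>0$ is a sufficiently small constant.

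First let $\Sigma=I$. Let $\gamma_{j,k}=\pm c/\sqrt T$ for $k\le q=\lfloor T^{1/(2\alpha+1)}\rfloor$, and $\gamma_{j,k}=0$ for $k>q$. All these models satisfy (A3), and $|f_j-1|\le2c$. Changing one sign costs divergence $O(c^2)$. Assouad's lemma, applied to the $pq$ signs, gives a risk of order at least $q/T\asymp T^{-2\alpha/(2\alpha+1)}$. This dominates $p/T$ when $p$ is bounded.

For large $p$, let all latent series be white and let $\Sigma=I+cM/\sqrt T$, where $M$ is a symmetric sign matrix. At least half of all such matrices have operator norm $O(\sqrt p)$. Greedy packing and Hoeffding's inequality select $\exp(c'p^2)$ of these at mutual Frobenius distance at least $p/2$, where $c'>0$ is absolute. The divergences between the corresponding models are $O(c^2p^2)$. Fano's lemma gives a risk of order at least $p/T$ from lag zero alone.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:poly} and \ref{thm:reduction}}

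Throughout, assume $\psi_D\ge\psi_*$ and $\eta\le\eta_0:=\min(L^2,1/512)$. The number $q_0=\psi_D^{-1/(2\alpha)}$ satisfies $\psi_D=p\sqrt{q_0/D}/T$. The inequality $\psi_D\ge p/T$ gives $D\le q_0$. The inequality $\psi_D\ge T^{-2\alpha/(2\alpha+1)}$ gives $q_0\le T^{1/(2\alpha+1)}$, hence $q_0/T\le\psi_D$, that is, $q_0D\le p^2$. With $\beta=N\lambda^2/\sqrt q$, the parameters \eqref{eq:param} therefore satisfy
\begin{equation}\label{eq:facts}
q^2\le T,\qquad D\le p\le2n,\qquad\lambda^2q\le\lambda^2q^{2\alpha}\le\eta,\qquad\beta\sqrt D\le15\eta n .
\end{equation}
In particular, the hidden series satisfies (A3), and its spectral density lies within $2\sqrt\eta$ of one.

The next calculation follows the approach used for spiked covariance models by \citet{BKW}.

\begin{lemma}\label{lem:adv}
We have $\Adv_{2D+1}^2\le450\,\eta$.
\end{lemma}

\begin{proof}
Given $(v,\gamma)$, the covariance of $X$ is $I+M$, where $M=vv\tp\otimes R$, $R=2\sum_k\gamma_kS_k$, and the $S_k$ are now $N\times N$. Note that $\op R\le2\lambda\sqrt q<1$ and $\Frob R^2\le2N\lambda^2$. Let $\Lambda_M$ be the likelihood ratio of this law to $\QQ$. Gaussian integration gives
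\[
\E_\QQ\Lambda_M\Lambda_{M'}=\det(I-MM')^{-1/2},\qquad
\E_\QQ\big[\Lambda_Me^{x\cdot X-|x|^2/2}\big]=e^{x\tp Mx/2}.
\]
By the second identity, $\Lambda_M$ has no Hermite component of odd degree, and its component of degree $2m$ is homogeneous of degree $m$ in $M$. Now $\Adv_{2D+1}$ is the $L^2(\QQ)$ norm of the projection of $d\PP/d\QQ-1$ onto the polynomials of degree at most $2D+1$. If $(v',\gamma')$ is an independent copy of $(v,\gamma)$, then
\[
\Adv_{2D+1}^2=\sum_{m=1}^D\E(v\cdot v')^{2m}\;\E\,c_m,
\]
where $c_m$ is the coefficient of $z^m$ in $\exp\{\sum_{l\ge1}\tau_lz^l/(2l)\}$ and $\tau_l=\tr\{(RR')^l\}$.

We have $\E(v\cdot v')^{2m}\le(2m-1)!!/n^m\le(m/n)^m$. The variable $\tau_1=2\sum_k(N-k)\gamma_k\gamma_k'$ is a Rademacher sum of variance at most $4\beta^2$, so $\E\,e^{z|\tau_1|/2}\le2e^{\beta^2z^2/2}$. For $l\ge2$, \eqref{eq:facts} gives
\[
|\tau_l|\le\Frob{RR'}^2\op{RR'}^{l-2}\le8N\lambda^4q\,(4\eta)^{l-2}\le8\beta^2(4\eta)^{l-2}.
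\]
Replace each $\tau_l$ by its modulus to obtain a series with nonnegative coefficients. For $0<z\le1/(8\eta)$, this yields
\[
\E|c_m|\le z^{-m}\,\E\exp\big(z|\tau_1|/2+4\beta^2z^2\big)\le2z^{-m}\exp(9\beta^2z^2/2).
\]
Take $z=m/(45\eta n)$. By \eqref{eq:facts}, this choice is admissible and $9\beta^2z^2/2\le m$. Hence $\Adv_{2D+1}^2\le2\sum_{m\ge1}(45e\eta)^m\le450\,\eta$.
\end{proof}

\noindent\textbf{The reduction.} One hidden series contributes little to a loss that averages over $p$ coordinates. We therefore surround it with simulated series that the estimator cannot tell apart from it.

Cut $X$ into five blocks of length $T$, and call the first, third and fifth $X_1,X_2,X_3$. As $q\le T$, these are independent given $(v,\gamma)$. Draw $p-n$ independent autocorrelation vectors $\gamma^{(1)},\dots,\gamma^{(p-n)}$ from the law of $\gamma$. Append to each of $X_1$ and $X_2$ independent rows simulated from these autocorrelations. Multiply both matrices by one Haar-distributed orthogonal matrix $O$, and call the results $Y_1,Y_2$. Under both $\PP$ and $\QQ$, conditionally on the parameters drawn, this is a model in $\mathcal P$ with $\Sigma_1=\Sigma_2=I$.

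Apply the estimator to $(Y_1,Y_2)$. Let $B_k$ be the leading $n\times n$ block of $O\tp\widehat\Gamma_{1,k}O$, and define
\[
g=\sum_{k=1}^q\frac{\tr(B_k\tp X_3S_kX_3\tp)}{T-k},\qquad
\ell'=\frac1p\sum_{k=1}^q\Frob{\widehat\Gamma_{1,k}-\Gamma_{1,k}}^2\le\ell .
\]
Let $\mu$ and $\sigma^2$ be the mean and variance of $g$ over $X_3$, given the parameters, $(Y_1,Y_2)$ and the estimate. The $S_k$ are orthogonal, $\Frob{S_k}^2=(T-k)/2$, and $q\le T/2$. Thus (G1) gives
\begin{align}
\text{under }\QQ:&\qquad\mu=0,\qquad\sigma^2\le2p\ell'/T;\label{eq:null}\\
\text{under }\PP:&\qquad|\mu-\lambda^2|\le\lambda\sqrt{d_0},\qquad\sigma^2\le8\|B\|^2/T\le16(\lambda^2+p\ell')/T.\label{eq:alt}
\end{align}
Here $d_j=\sum_{k=1}^q|(\widehat\Gamma_{1,k}-\Gamma_{1,k})u_j|^2$, with $u_0=O(v,0)$ and $u_j=Oe_{n+j}$ for $j\in[p-n]$. The bound on $\mu$ follows from $\mu=\sum_k\gamma_ku_0\tp\widehat\Gamma_{1,k}u_0$ and $u_0\tp\Gamma_{1,k}u_0=\gamma_k$.

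Put $\gamma^{(0)}=\gamma$. Under $\PP$, the pairs $(u_j,\gamma^{(j)})$, $0\le j\le p-n$, are exchangeable. The law of the data depends on them only through the symmetric expressions $\Gamma_{1,k}=\sum_j\gamma^{(j)}_ku_ju_j\tp$. Hence the law of $(d_j,\ell')$ does not depend on $j$. Since $\sum_jd_j\le p\ell'$ and $p-n+1\ge p/2$,
\begin{equation}\label{eq:exch}
\E_\PP[d_0;\ \ell'\le s]\le2\,\E_\PP[\ell';\ \ell'\le s],\qquad0<s\le\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $\psi_D\le450\,\psi_*$, the claim follows from Theorem~\ref{thm:rates}(i). Otherwise take $\eta=\eta_0$, and suppose that $\sup_{\mathcal P}\E\,\ell'\le\lambda^2/8$. By \eqref{eq:null}--\eqref{eq:exch}, $\E_\PP g\ge\lambda^2/2$ and $\E_\QQ g^2\le p\lambda^2/(4T)$. Given $O$ and the simulated rows, $g$ is a polynomial in $X$ of degree at most $D+2\le2D+1$, with mean zero under $\QQ$. Apply Lemma~\ref{lem:adv} conditionally and average. This gives
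\[
\lambda^2/2\le(450\,\eta)^{1/2}\{p\lambda^2/(4T)\}^{1/2},
\]
that is, $\psi_D\le450\,p/T$, a contradiction. The maximal risk therefore exceeds $\eta_0\psi_D/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Part (i) follows from Lemma~\ref{lem:adv}. For part (ii), $\ell'\le t$ with probability tending to one under both laws, and $t+p/T=o(\lambda^2)$. On this event, $\sigma^2\le16(\lambda^2+pt)/T=o(\lambda^4)$. By \eqref{eq:exch} with $s=t$, $d_0/\lambda^2\to0$ in $\PP$-probability. Chebyshev's inequality, \eqref{eq:null} and \eqref{eq:alt} show that $g/\lambda^2$ tends in probability to zero under $\QQ$ and to one under $\PP$. The test rejects $\QQ$ when $g>\lambda^2/2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:change}}

On $\mathcal P_b$ we have $F_i(\omega)\succeq b^2I$. Raising eigenvalues to at least $b^2$ is the Frobenius projection onto the convex set $\{X\succeq b^2I\}$, and inversion is Lipschitz on this set with constant $b^{-4}$. Thus $\ell_\Delta\lesssim\ell$, which transfers the upper bounds.

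All models used in the lower bounds have $F_1=F_2=:F$, with the $f_j$ and the eigenvalues of $\Sigma$ in $[1/2,3/2]$. We show how an estimator of $\Delta$ yields an estimator of $F^{-1}$ in these models. Let $h=\lfloor p/2\rfloor$ and $M=I+N_h$, where $N_h$ has $I_h$ in its lower left corner and zeros elsewhere. The pair $(Y_1,M^{-1}Y_2)$ follows model \eqref{eq:model} with $C_2=M^{-1}C_1$, which has the same diagonal as $C_1$. Since $\op{M^{\pm1}}^2<3$, this model belongs to $\mathcal P_b$. For it,
\[
\Delta=N_h\tp F^{-1}+F^{-1}N_h+N_h\tp F^{-1}N_h .
\]
The upper right $h\times h$ block of $\Delta$ is therefore the lower right $h\times h$ block of $F^{-1}$. By first permuting the coordinates of both periods, we can obtain any principal $h\times h$ submatrix in this way. Partition $[p]$ into at most seven sets of size at most $\lfloor p/4\rfloor$, and cover each pair of sets by one submatrix. At most $21$ calls then produce an estimator $\widehat\Theta$ of $F^{-1}$. Its loss $\ell_\Theta$, defined like $\ell_\Delta$, is at most the sum of the losses of the calls.

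Since $F^{-1}\succeq(4/9)I$, symmetrizing, projecting and inverting $\widehat\Theta$ gives an estimator of $F$ with $\ell\lesssim\ell_\Theta$. This transfers the minimax lower bound.

In the reduction, $\Sigma=I$ and $F^{-1}=2I-F+(F-I)^2F^{-1}$. We have $\op{F-I}\le2\sqrt\eta$ and $\op{F^{-1}}\le2$, while $\Frob{F-I}^2$ has frequency average at most $2p\lambda^2$. So the squared Frobenius norm of $(F-I)^2F^{-1}$ has frequency average at most $32p\eta\lambda^2$. Taking
\[
\widehat\Gamma_{1,k}=-\frac1{2\pi}\int_{-\pi}^\pi\widehat\Theta(\omega)\cos k\omega\,d\omega,\qquad k\in[q],
\]
preserves polynomial degree and gives $\ell'\le\ell_\Theta+32\eta\lambda^2$. The proofs of Theorems~\ref{thm:poly} and~\ref{thm:reduction} use only $\ell'$, and only in the models of the reduction. The additional term is at most $\lambda^2/16$, and it is $o(\lambda^2)$ when $\eta\to0$. Both proofs therefore apply. \qed

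\end{document}
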